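# The Critical Anchor Weight of Recursive Distillation: A Sharp Threshold Between Stability and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anchored recursive distillation, each student is trained on a mixture that gives weight $\alpha$ to the base teacher and weight $1-\alpha$ to the previous student. Every $\alpha>0$ is known to suffice if students can reproduce this mixture. We remove that assumption and determine which anchors suffice for all student classes. Students are fitted by maximum likelihood on $n$ fresh samples, from a class of at most $e^d$ models that contains the teacher and whose log-likelihood ratios to it are bounded by $B$. We prove that the worst-case error vanishes with $d/n$, uniformly over generations, if and only if
$$\alpha\ \ge\ \alpha^*(B)=\frac1{1-e^{-B}}-\frac1B .$$
This threshold increases from $1/2$ to $1$ with $B$. Above it, the worst-case KL error has order $d/n$ at every generation. Below it, the error at generation $G$ has order $\min\{1,\,G^2d/((1+\alpha G)n)\}$ once $d\gtrsim\log n$. A subcritical anchor thus only slows quadratic accumulation to linear accumulation. In particular, no fixed share $\alpha<1$ of fresh teacher data rules out collapse, even for softmax regression with a single nonzero coefficient.

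**Index Terms:** Knowledge Distillation, Model Collapse, Teacher Anchoring, Maximum Likelihood, Phase Transition

### Why a Threshold Is Needed

The usual argument for anchoring has two steps. Mixing with the teacher reduces the error, and training reproduces the mixture up to a small perturbation. The second step is unavailable under a capacity limit, since a mixture of two models of a given size is generally a larger model. Training must then project back to the student class, and the projection may undo the anchor. A guarantee that is independent of architecture has to account for this projection.

## I. Introduction

Distillation [1] is often repeated over several generations [2], and repeated training on model outputs can cause collapse [3], [4]. The standard remedy is to keep a fixed share of real or teacher data in every generation. Flouro and Chadwick [5] formalize this through the meta-teacher
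$$q_g=\alpha T+(1-\alpha)S_g ,$$
where $T$ is the teacher and $S_g$ the current student. They obtain geometric convergence for every $\alpha>0$ when $S_{g+1}=q_g$. Their broader aim is to say when the recursion is stable, independently of architecture and under capacity constraints. The exact amount of real data needed for stability is also posed as an open question in [6].

We answer this question for maximum likelihood over arbitrary student classes.

### A. Contributions

1. **Exact Threshold.** Stability for all classes holds precisely when $\alpha\ge\alpha^*(B)$ (Theorem V.1).
2. **Accumulation Law.** For every $\alpha\ne\alpha^*$, we determine the worst-case error at every generation up to constants.
3. **Collapse Despite Fresh Data.** For any $\alpha<1$, the first student can have error $O(\log n/n)$ while later students are at total variation distance nearly one from the teacher (Corollary V.2). This happens with the teacher in the class and with exact optimization.
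4. **Scope of the Failure.** Collapse also occurs for one fixed class of logarithmic entropy, for sparse softmax regression, and for recency-weighted mixtures of all earlier students.

The main new ingredient is a class on which maximum likelihood runs around a cycle, driven by sampling noise. The cycle advances a counter of errors, and a subcritical anchor cannot reverse any of them.

### B. Organization

Section II fixes the setting. Sections III and IV prove the upper and lower bounds, and Section V combines them. Section VI treats sparsity and generalized operators. Section VII discusses earlier work, Section VIII gives practical criteria, and Section IX concludes.

## II. Setup and Notation

### A. Recursive Distillation from Samples

**Definition II.1 (Environment).** Prompts $x$ have law $\mu$, and each prompt has a finite set $\mathcal V_x$ of answers. A model is a conditional distribution $f(y\mid x)$. The teacher $T$ is a strictly positive model. For a function $u(x,y)$, write $\mathbb E_fu=\mathbb E_x\sum_yf(y\mid x)u(x,y)$ and $\|u\|^2=\mathbb E_Tu^2$. Put
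$$u_f=\log\frac fT,\qquad \mathrm{KL}(f\|h)=\mathbb E_f\log\frac fh,\qquad D(f)=\mathrm{KL}(T\|f),\qquad \mathrm{TV}(f)=\mathbb E_T\Big(1-\frac fT\Big)_+ .$$

**Definition II.2 (Anchored Recursion).** Fix a class $\mathcal F$, a sample size $n\ge2$ and $\alpha\in[0,1]$. Set $S_0=T$. Given the past, draw $n$ independent pairs with $x_t\sim\mu$ and $y_t\sim q_g(\cdot\mid x_t)$, where $q_g=\alpha T+(1-\alpha)S_g$. The student $S_{g+1}$ maximizes the *score* $\sum_tu_f(x_t,y_t)$ over $f\in\mathcal F$.

### B. Standing Assumptions

Unless stated otherwise, we assume the following.

1. **Size:** $\log|\mathcal F|\le d$, where $1\le d\le n$.
2. **Boundedness:** every $f\in\mathcal F$ is *$B$-bounded*, meaning $|u_f|\le B$.
3. **Teacher in the class:** $T\in\mathcal F$.
4. **Optimization:** maximization is exact, with arbitrary tie-breaking.

We do not assume that $\mathcal F$ contains or approximates $q_g$. We write $\alpha^*=\alpha^*(B)$. The letters $c,C$ denote positive constants that may change between lines.

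## III. Contraction Analysis

In this section, constants depend only on $B$.

### A. Comparing Divergences

Without its quadratic term, part (ii) below is an inequality of Sason and Verdú [7].

**Lemma III.1 (Divergence Comparisons).** For $B$-bounded models $f,h$:

(i) $c\|u_f-u_h\|^2\le \mathrm{KL}(f\|h)\le C\|u_f-u_h\|^2$, and $|\sqrt{D(f)}-\sqrt{D(h)}|\le C\|u_f-u_h\|$.

(ii) $(1-\alpha^*)\,\mathrm{KL}(f\|T)\le\alpha^*D(f)-cD(f)^2$.

*Proof.* Define
$$\varphi_0(u)=e^u-1-u=u^2\!\int_0^1(1-t)e^{tu}dt,\qquad \varphi_1(u)=ue^u-e^u+1=u^2\!\int_0^1te^{tu}dt .$$
We have $\mathrm{KL}(f\|h)=\mathbb E_f\varphi_0(u_h-u_f)$. The first claim follows because $\varphi_0(u)\asymp u^2$ on $[-2B,2B]$ and $e^{-B}\le f/T\le e^B$. The second follows because $\sqrt{D(f)}=\|\sqrt{\varphi_0(u_f)}\|$ and $\sqrt{\varphi_0}$ is Lipschitz on $[-B,B]$.

For (ii), note that $\mathrm{KL}(f\|T)=\mathbb E_T\varphi_1(u_f)$ and $\varphi_0+\varphi_1=u(e^u-1)$. The ratio
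$$A(u)=\frac{\varphi_1(u)}{\varphi_0(u)+\varphi_1(u)}=\frac1{1-e^{-u}}-\frac1u$$
is the mean of the density proportional to $e^{tu}$ on $[0,1]$. It is therefore strictly increasing, with $A(0)=1/2$ and $A(B)=\alpha^*$. For $u\le B$,
$$\alpha^*\varphi_0(u)-(1-\alpha^*)\varphi_1(u)=(A(B)-A(u))\,u(e^u-1)\ge(\alpha^*-\tfrac12)(1-e^u)_+^2 .$$
Taking expectations gives $\alpha^*D(f)-(1-\alpha^*)\mathrm{KL}(f\|T)\ge c\,\mathrm{TV}(f)^2$. Finally, $D(f)\le\mathbb E_T[u_f(e^{u_f}-1)]\le2B\,\mathrm{TV}(f)$. ∎

### B. One Generation

The next lemma is a standard offset bound for a finite class (compare [8]). We will use the freedom to choose its center $f_0$.

**Lemma III.2 (Basic Inequality).** Let $f,f_0$ be $B$-bounded, $h\in\mathcal F$ and $\lambda\in(0,1]$. Let $f'$ maximize the score over $\mathcal F$ on $n$ samples from $q=\alpha T+(1-\alpha)f$. Put
$$\Psi(h)=\alpha D(h)+(1-\alpha)\mathrm{KL}(f\|h).$$
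Then
$$\Psi(f')\le\Psi(h)+\lambda\|u_{f'}-u_{f_0}\|^2+\xi+\zeta,\tag{1}$$
where $\mathbb E\zeta=0$ and $\mathbb Ee^{c\lambda n\xi}\le e^d$. In particular, $\mathbb E\xi\le Cd/(\lambda n)$. If $h=f_0$, then $\zeta=0$ and $\xi\ge0$. Assumption 3 is not needed.

*Proof.* For $b\in\mathcal F$, let $Z(b)$ be the sample mean of $w_b=u_b-u_{f_0}$ minus $\mathbb E_qw_b$. We have $\Psi(b)=(1-\alpha)\mathrm{KL}(f\|T)-\mathbb E_qu_b$, so the optimality of $f'$ gives $\Psi(f')-\Psi(h)\le Z(f')-Z(h)$. Thus (1) holds with
$$\zeta=-Z(h),\qquad \xi=\max_{b\in\mathcal F}\big(Z(b)-\lambda\|w_b\|^2\big).$$
The centered summands are bounded by $4B$ and have variance at most $e^B\|w_b\|^2$. Take $\rho=\lambda/(4B+e^B)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb Ee^{\rho nZ(b)}\le e^{n\rho^2e^B\|w_b\|^2}\le e^{\rho n\lambda\|w_b\|^2}.$$
Summing over $b$ gives $\mathbb Ee^{\rho n\xi}\le|\mathcal F|$, and Jensen's inequality bounds $\mathbb E\xi$. ∎

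### C. Error Bounds Across Generations

**Theorem III.3 (Contraction Above the Threshold).** Let $\alpha>\alpha^*$ and $\gamma=(\alpha-\alpha^*)/(1-\alpha^*)$. Allow $T\notin\mathcal F$, and put $D_*=\min_{h\in\mathcal F}D(h)$. In the setting of Lemma III.2,
$$\mathbb ED(f')\le\Big(1-\frac\gamma2\Big)D(f)+\frac C\gamma\Big(D_*+\frac dn\Big).\tag{2}$$
Consequently, $\sup_G\mathbb ED(S_G)\le C\gamma^{-2}(D_*+d/n)$.

*Proof.* Let $h$ attain $D_*$. Then
$$\mathrm{KL}(f\|h)=\mathrm{KL}(f\|T)+D_*-(\mathbb E_f-\mathbb E_T)u_h .$$
By Cauchy–Schwarz and Lemma III.1(i), the last term has absolute value at most
$$C\sqrt{D(f)D_*}\le\tfrac\gamma4D(f)+CD_*/\gamma .$$
Lemma III.1(ii) gives $(1-\alpha)\mathrm{KL}(f\|T)\le(\alpha-\gamma)D(f)$. Hence $\Psi(h)\le(\alpha-3\gamma/4)D(f)+CD_*/\gamma$.

Apply (1) with $f_0=T$ and $\lambda=c\gamma$, chosen so that $\lambda\|u_{f'}\|^2\le\gamma D(f')/4$. This gives
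$$(\alpha-\gamma/4)\,\mathbb ED(f')\le(\alpha-3\gamma/4)D(f)+C(D_*+d/n)/\gamma .$$
Since $3/8\le\alpha-\gamma/4\le1$, we obtain (2). Iterate it from $D(S_0)=0$. ∎

**Theorem III.4 (At and Below the Threshold).**

(a) If $\alpha\le\alpha^*$, then $\mathbb ED(S_G)\le C\min\{1,\ G^2d/n,\ Gd/(\alpha n)\}$.

(b) If $\alpha=\alpha^*$, then $\sup_G\mathbb ED(S_G)\le C\sqrt{d/n}$.

*Proof.* Condition on $f=S_g$ and take $f_0=f$. Since $1-\alpha\ge1-\alpha^*$, we can choose a constant $\lambda$ with $2\lambda\|u_{f'}-u_f\|^2\le(1-\alpha)\mathrm{KL}(f\|f')$.

(a) With $h=f$, inequality (1) becomes
$$\alpha\big(D(f')-D(f)\big)+\lambda\|u_{f'}-u_f\|^2\le\xi .\tag{3}$$
Taking expectations and summing gives the bound $CGd/(\alpha n)$.

By (3), either $D(f')\le D(f)$ or $\lambda\|u_{f'}-u_f\|^2\le\xi$. In both cases $\sqrt{D(f')}\le\sqrt{D(f)}+C\sqrt\xi$. Minkowski's inequality then gives the bound $CG^2d/n$. Finally, $D\le B$ always holds.

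(b) Take $h=T$ in (1). Lemma III.1(ii) and Jensen's inequality give
$$\mathbb ED(f')\le t-ct^2+Cd/n,\qquad t=\mathbb ED(f).\tag{4}$$
Put $t_0=\sqrt{Cd/(cn)}$. The right side is at most $t$ if $t\ge t_0$, and at most $t_0+Cd/n$ otherwise. The bound $t_0+Cd/n$ therefore persists by induction. ∎

**Remark III.5 (What a Lower Bound Must Overcome).** Without sampling noise, (3) says that the error never increases when $\alpha>0$. A bad fixed point would therefore not prove collapse, because the recursion starts next to the teacher. Noise must push the student outward repeatedly. A tree of fresh choices does not achieve this, since its log-cardinality grows with its depth. The same $d$ nats of capacity have to be reused in every generation.

## IV. Drift Analysis

We build a *counter* and a *clock* on disjoint sets of prompts, and then couple them.

### A. The Counter

Fix $0<p<p'<1$ with $p'/p\le e^B$ and $(1-p)/(1-p')\le e^B$. Define
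$$H=\log\frac{p'(1-p)}{p(1-p')},\qquad \pi=\frac1H\log\frac{1-p}{1-p'},\qquad \alpha(p,p')=\frac{p'-\pi}{p'-p}.$$
If $p'=e^Bp$ and $p\to0$, then $\pi/p\to(e^B-1)/B$. Therefore
$$\alpha(p,e^Bp)\longrightarrow\alpha^*(B).\tag{5}$$
Throughout this section, fix $\bar\alpha<\alpha(p,p')$ and let $0\le\alpha\le\bar\alpha$. Constants may depend on $B,p,p',\bar\alpha$, but not on $\alpha$.

Let $\sigma$ be the logistic function and $t_p=\sigma^{-1}(p)$. Let $\sigma_0$ be the minimum of $\sigma'$ on $[t_p,t_p+H]$, and put $\kappa=\sigma_0H/4$. Call an integer $J\ge1$ *admissible* if $J=1$ or $\alpha J\le\kappa$.

**Definition IV.1 (Counter).** Take $W$ prompts, called *cells*, each with mass $mJ^2/n$ and answers $\{0,1\}$. A cell at *stage* $l\in\{0,\dots,J\}$ answers $1$ with probability $p_l=\sigma(t_p+lH/J)$. The teacher has every cell at stage $0$.

Raise the first cell one stage at a time up to stage $J$, then the second cell, and so on. *Level* $k$ is the configuration after $k$ such steps, for $0\le k\le M:=WJ$. Given a sample, let $\Lambda_k$ be the score of level $k$ on the cells. Thus $\Lambda_0=0$. Put $\Delta_j=\Lambda_j-\Lambda_{j-1}$.

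**Lemma IV.2 (The Counter Holds Its Level).** There are constants $c_1,C_1>0$ with the following property. Let $J$ be admissible and let the previous student have counter level $k$. With probability at least $1-2Me^{-cm}$,
$$\Delta_j\ge c_1m\ \ (j\le k),\qquad \Delta_j\le-c_1m\ \ (j>k),\qquad \Delta_{k+1}\ge-C_1m\ \ (\text{if }k<M).\tag{6}$$

*Proof.* Suppose step $j$ raises a cell from stage $i-1$ to stage $i$. A sample in that cell contributes $(H/J)(y-\pi_i)$ to $\Delta_j$, where $\pi_i$ is the average of $\sigma$ over $[t_p+(i-1)H/J,\ t_p+iH/J]$.

Let $l$ be the stage of this cell at level $k$, so that $j\le k$ exactly when $i\le l$. The labels in the cell have mean $r=\alpha p+(1-\alpha)p_l\in[p_l-\alpha,p_l]$. Hence
$$\mathbb E\Delta_j=mHJ(r-\pi_i).$$
We bound $r-\pi_i$ in four cases.

- If $i\le l$ and $J=1$, then $r-\pi_1=(p'-p)(\alpha(p,p')-\alpha)\ge c$.
- If $i\le l$ and $\alpha J\le\kappa$, then $r-\pi_i\ge p_l-\pi_l-\alpha\ge\sigma_0H/(2J)-\alpha\ge\kappa/J$.
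- If $i>l$, then $r-\pi_i\le p_l-\pi_{l+1}\le-2\kappa/J$.
- If $j=k+1$, then $i=l+1$ and $\pi_i-r\le H/(8J)+\alpha\le C/J$.

The means therefore satisfy (6) with slack proportional to $m$. The $n$ independent summands of $\Delta_j$ are bounded by $H$, and their total variance is at most $mH^2$. Bernstein's inequality and a union bound finish the proof. ∎

By Pinsker's inequality, a cell at stage $l$ contributes at least $c\,ml^2/n$ to $D$. At level $k\ge J$, at least $k/(2J)$ cells are at stage $J$. So the counter at level $k$ contributes at least
$$c\,\frac mn\min\{k^2,kJ\}.\tag{7}$$

### B. The Clock

Fix $a=1-e^{-B}$, and choose $s\in(0,a]$ such that
$$e^{s/4}<\cosh\big((1-\bar\alpha)a/4\big).\tag{8}$$

**Definition IV.3 (Clock).** Take prompts $z\in\mathbb Z/L\mathbb Z$, where $L\ge3$. Each has mass $K/(4n)$ and answers $\{1,\dots,K\}$, with $K$ even. The teacher is uniform on these prompts. Define two families of answer distributions.

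- *Rough:* $i\mapsto(1+ab_i)/K$, where $b\in\{\pm1\}^K$ and $\sum_ib_i=0$.
- *Probe:* $i\mapsto\big(1+s(\mathbf 1_A(i)-|A|/K)\big)/K$, where $A\subseteq\{1,\dots,K\}$.

A model has *phase* $z$ if it is rough at prompt $z$, a probe at prompt $z-1$, and uniform at the other clock prompts. Given a sample, $\Gamma_z$ denotes the best score on the clock prompts among models of phase $z$.

Both families are $B$-bounded. The rough family fits all small samples of a given size equally well, but its own samples contain extra repetitions. The probe family is rewarded for repetitions and creates almost none. Data from phase $z$ will therefore favor phase $z+1$.

**Lemma IV.4 (The Clock Advances).** Let labels come from a model $q$ with $Kq(i\mid z)\le2$ on the clock prompts. Put
$$\nu_z=\frac1K\sum_ie^{-Kq(i\mid z)/4}.$$
Fix $\varepsilon>0$. For $K$ large, with probability at least $1-4Le^{-c_\varepsilon K}$, every clock prompt receives at most $K/2$ samples and
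$$\Big|\frac{\Gamma_z}K-\frac14\log(1+a)-\frac14\log(1+s\nu_{z-1})\Big|\le\varepsilon\quad\text{for all }z.\tag{9}$$
In particular, there is $c_2>0$ such that the following hold with probability at least $1-4Le^{-cK}$. Every $\Gamma_z$ is at least $c_2K$. If the previous student has phase $z$, then
$$\Gamma_{z+1}\ge\Gamma_{z'}+c_2K\quad\text{for all }z'\ne z+1.\tag{10}$$

*Proof.* Consider a prompt with $N$ samples, where $1\le N\le K/2$. Let $n_i$ be the count of answer $i$, and let $U$ be the number of distinct answers.

A rough distribution can assign $b_i=1$ to all observed answers. The best rough score is therefore exactly $N\log(1+a)$.

By Jensen's inequality, the probe indexed by $A$ scores at most
$$N\log\Big(1+s\sum_{i\in A}\Big(\frac{n_i}N-\frac1K\Big)\Big)\le N\log\Big(1+s\Big(1-\frac UK\Big)\Big).$$
The second inequality holds because a summand is positive exactly when $n_i\ge1$. Both inequalities are equalities when $A$ is the set of observed answers. Hence
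$$\Gamma_z=N_z\log(1+a)+N_{z-1}\log\big(1+s(1-U_{z-1}/K)\big).$$

Fix a small $\delta>0$. Chernoff's bound gives $|N_z/K-1/4|\le\delta$, except with probability $2e^{-c_\delta K}$. Given such an $N_z$, the mean of $1-U_z/K$ is
$$\frac1K\sum_i\big(1-q(i\mid z)\big)^{N_z}=\nu_z+O(\delta+1/K).$$
Changing one answer changes $U_z$ by at most one. By McDiarmid's inequality, $U_z/K$ is within $\delta$ of its conditional mean, except with probability $2e^{-c_\delta K}$. This proves (9).

If the previous student has phase $z$, then $\nu_z=e^{-1/4}\cosh((1-\alpha)a/4)$. Every other clock prompt has $\nu\le e^{-1/4}e^{s/4}$. By (8), these values are separated by a positive constant. Taking $\varepsilon$ small in (9) proves the remaining claims. ∎

### C. Coupling the Two Parts

Fix $\omega\in(0,1)$, and choose the parameters in this order:

1. $L\ge3$ with $(L-1)c_1>C_1$.
2. $K$, the largest even integer at most $d/4$.
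3. $m=c_3K$, where $c_3>0$ is a constant with $C_1c_3<c_2$.
4. An admissible $J\le\sqrt{\omega n/m}$, and $W=\lfloor\omega n/(mJ^2)\rfloor$.

Assume that
$$C_0\log n\le d\le c_0n,\tag{11}$$
with $C_0$ large and $c_0$ small, depending also on $\omega$. The cells then have total mass in $[\omega/2,\omega]$, the clock has mass below $1-\omega$, and $2L\le M<n$. Put the remaining mass on an *idle* prompt, at which all models agree with $T$.

Let $\mathcal F$ consist of $T$ and, for each $0\le k\le M$, all models with counter level $k$ and phase $k\bmod L$. We call these the *models of level $k$*. The class is $B$-bounded, and $|\mathcal F|\le1+(M+1)4^K\le e^d$.

**Proposition IV.5 (One Level per Generation).** Given the past, the following hold with probability at least $1-n^{-3}$:

- $S_{g+1}\ne T$.
- If $S_g=T$, then $S_{g+1}$ has level below $L$.
- If $S_g$ has level $k<M$, then $S_{g+1}$ has level $k+1$.
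- If $S_g$ has level $M$, then $S_{g+1}$ has level above $M-L$.

*Proof.* By (11), the events of Lemmas IV.2 and IV.4 hold together with the stated probability. The best score at level $j$ is $\Lambda_j+\Gamma_{j\bmod L}$. The teacher scores $0$ and level $0$ scores $\Gamma_0>0$, so the teacher is not selected.

If $S_g=T$, then $\Lambda$ is strictly decreasing, so the best level within each phase is the lowest one. If $S_g$ has level $M$, then $\Lambda$ is strictly increasing, so the best level within each phase is the highest one. This proves the second and fourth claims.

Now let $S_g$ have level $k<M$. By (6), $\Lambda$ is maximal at $k$, and $\Lambda_{k+1}\ge\Lambda_k-C_1m$. Since $C_1m<c_2K$, inequality (10) shows that level $k+1$ beats every level of another phase.

Within its own phase, level $k+1$ beats the higher levels because $\Lambda$ decreases beyond $k$. A lower level $j$ of that phase satisfies $j\le k+1-L$. Hence
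$$\Lambda_j\le\Lambda_k-(L-1)c_1m<\Lambda_k-C_1m\le\Lambda_{k+1}.\qquad∎$$

**Theorem IV.6 (Error Accumulation).** Under (11), $J$ can be chosen so that for every $G\ge1$, with probability at least $1-n^{-2}$,
$$D(S_G)\ge c\min\Big\{1,\ \frac{G^2d}n,\ \frac{Gd}{\alpha n}\Big\}.$$
Here $c$ may also depend on $\omega$.

*Proof.* Apply Proposition IV.5 to the last $\min\{G,M+1\}\le n$ steps leading to $S_G$. Whatever state these steps start from, with probability at least $1-n^{-2}$ the student $S_G$ has a level $k$ with
$$k\ge\min\{G-1,\ M+1-L\}\ge\min\{G-1,\ M/2\}.\tag{12}$$
Its rough prompt contributes $-\frac K{8n}\log(1-a^2)\ge cd/n$ to $D$. We also have $M\ge J$ and $mMJ/n\ge\omega/2$. Together with (7), these facts give
$$D(S_G)\ge c\min\{1,\ G^2d/n,\ GJd/n\}.$$

Put $X=\min\{\kappa/\alpha,\sqrt{\omega n/m}\}$ and choose $J=\max\{1,\lfloor X\rfloor\}$. This choice is admissible and satisfies $J\ge X/2$. Thus
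$$GJd/n\ge c\min\big\{Gd/(\alpha n),\ G\sqrt{d/n}\big\}.$$
The result follows since $G\sqrt{d/n}\ge\min\{1,G^2d/n\}$. ∎

## V. Threshold Characterization

### A. The Main Theorem

Let $\mathcal E(\alpha,G)$ be the supremum of $\mathbb ED(S_G)$ over all environments and classes that satisfy the standing assumptions with parameters $B,n,d$.

**Theorem V.1 (Critical Anchor Weight).** Fix $B>0$ and $\bar\alpha<\alpha^*(B)$. For every $G\ge1$:

(a) If $\alpha^*<\alpha\le1$, then
$$c\,\frac dn\le\mathcal E(\alpha,G)\le\frac C{(\alpha-\alpha^*)^2}\,\frac dn .$$

(b) If $\alpha=\alpha^*$, then $cd/n\le\mathcal E(\alpha,G)\le C\sqrt{d/n}$.

(c) If $0\le\alpha\le\bar\alpha$, then
$$c\min\Big\{1,\frac{G^2}{1+\alpha G}\,\frac dn\Big\}\le\mathcal E(\alpha,G)\le C\min\Big\{1,\frac{G^2}{1+\alpha G}\,\frac dn\Big\}.$$

The upper bounds hold for $1\le d\le n$, with $C$ depending only on $B$. The lower bounds hold in the range (11), for every tie-breaking rule, with constants depending only on $B$ and $\bar\alpha$.

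In particular, fix $\alpha$ and let $d/n\to0$ with $d\ge C_0\log n$, where $C_0=C_0(B,\alpha)$. Then $\sup_G\mathcal E(\alpha,G)\to0$ if and only if $\alpha\ge\alpha^*(B)$.

*Proof.* Theorems III.3 and III.4 give the upper bounds, since $\min\{G^2,G/\alpha\}\asymp G^2/(1+\alpha G)$.

For the lower bound in (c), use (5) to choose a small $p$ with $\alpha(p,e^Bp)>\bar\alpha$. Then apply Theorem IV.6 with $\omega=1/2$.

For (a) and (b), take one clock prompt and an idle prompt. Let $\mathcal F$ consist of $T$ and the models that are rough at the clock prompt. A rough model is selected whenever that prompt receives between $1$ and $K/2$ samples. This has probability at least $1/2$, and every rough model has $D\ge cd/n$. ∎

### B. Consequences

**Corollary V.2 (No Fixed Share Is Universally Safe).** Let $\alpha<1$ and $\eta\in(0,1)$. There are $B$ and $C$ such that, for all large $n$, some $B$-bounded class with $T\in\mathcal F$ and $|\mathcal F|\le n^C$ satisfies
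$$\mathbb ED(S_1)\le\frac{C\log n}n,\qquad \Pr\big(\mathrm{TV}(S_G)\ge1-\eta\big)\ge1-n^{-2}\quad\text{for every }G\ge n .$$

*Proof.* Fix $p'=1-\eta/4$. As $p\to0$ we have $\pi\to0$, so $\alpha(p,p')\to1$. Choose $p\le\eta/4$ with $\alpha(p,p')>\alpha$, and take $B$ large enough for this pair.

Use $J=1$, $\omega=1-\eta/4$ and $d=C_0\log n$. By (12), all but at most $L$ cells of $S_G$ answer $1$ with probability $p'$. Hence $\mathrm{TV}(S_G)\ge(\omega-o(1))(p'-p)\ge1-\eta$. The first student sees only teacher labels, so Theorem III.3 with $\alpha=1$ bounds its error. ∎

The class need not depend on the sample size.

**Corollary V.3 (One Fixed Class).** Let $\alpha<\alpha^*(B)$. There is a single environment and a countable $B$-bounded class containing $T$ with two properties. Its $L^1$ bracketing numbers are at most $\varepsilon^{-C}$ for small $\varepsilon$. Along a sequence $n\to\infty$,
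$$\Pr\big(D(S_G)\ge c\text{ for all }n\le G\le n^2\big)\to1 .$$

*Proof.* Take a rapidly increasing sequence $n_r$. Construct $\mathcal F_r$ for sample size $n_r$, with $J=1$, $\omega=1/2$ and $d=C_0\log n_r$. Realize its cells as consecutive intervals, starting at $0$, in a common prompt set $[0,1/2]$ with Lebesgue measure. Give each $\mathcal F_r$ its own clock prompts, on which the other classes agree with $T$. Let $\mathcal F=\bigcup_r\mathcal F_r$.

Fix $n=n_r$ and suppose $S_g\in\mathcal F_r$. If the sequence grows fast enough, the following hold except with probability $O(n^{-3})$:

- No later clock is sampled.
- Every model of an earlier class has nonpositive clock score. This follows from Hoeffding's inequality, since these models are finitely many and their clock labels come from $T$.
- Every cell of $\mathcal F_r$, and the leftover interval, receives at most $2m$ samples.

On $[0,1/2]$, every model uses $p'$ on an initial segment and $p$ elsewhere. A model outside $\mathcal F_r$ therefore scores at most $\max_k\Lambda_k+Cm$. Some model of $\mathcal F_r$ scores at least $\max_k\Lambda_k+c_2K$. For $c_3$ small, the recursion thus stays in $\mathcal F_r$. Proposition IV.5 and a union bound over $n^2$ generations give the probability statement.

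For the brackets, let $r$ be least such that the clocks $r,r+1,\dots$ have total mass at most $\varepsilon$. If $r>1$, then $n_{r-1}\le C\varepsilon^{-2}$, so the earlier classes contain at most $\varepsilon^{-C}$ models. Group the remaining models by the length of their initial segment, to within $\varepsilon$. Models in one group agree outside a prompt set of mass $2\varepsilon$. Each of these $O(1/\varepsilon)$ groups lies in one bracket of size $2e^B\varepsilon$. ∎

## VI. Sparsity and Generalized Operators

### A. Sparse Students

Sparsity is the capacity constraint considered in [5]. Given features $\phi(x,y)\in\mathbb R^P$, softmax regression uses the models $f_w(y\mid x)\propto\exp\langle w,\phi(x,y)\rangle$.

**Theorem VI.1 (Collapse of Sparse Softmax Regression).** For every $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$. There is an environment with $P\le n^C$ features, each bounded by $C$, whose teacher has one nonzero coefficient. If students maximize likelihood over $\{w\in\mathbb R^P:\|w\|_0\le1\}$, then with probability at least $1-C/n$,
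$$D(S_1)\le\frac{C\log n}n\qquad\text{and}\qquad D(S_G)\ge c\quad\text{for all }n\le G\le n^2 .$$

*Proof.* Choose $p,p',B$ with $\alpha(p,p')>\alpha$. Build $\mathcal F$ with $J=1$ and $d=C_0\log n$, and let the teacher be Bernoulli$(1/3)$ at the idle prompt. The value of $\omega$ is chosen below.

For each $f\in\mathcal F$, introduce the bounded feature $\phi_f=\log(|\mathcal V_x|f(y\mid x))$. The sparse models are then $f^{(\theta)}\propto f^\theta$, with $f\in\mathcal F$ and $\theta\in\mathbb R$. They satisfy $|\log f^{(\theta)}-\log f|\le C|\theta-1|$. Suppose the previous student is $f^{(\theta)}$ with $|\theta-1|\le\eta$.

*Choice of feature.* Fix a candidate coefficient $\theta'$ with $|\theta'-1|\le\eta$, and measure scores relative to $T^{(\theta')}$. They split into counter and clock parts as before.

Replacing the source $f$ by $f^{(\theta)}$ changes each $\mathbb E\Delta_j$ by $O(\eta m)$ and each $\nu_z$ by $O(\eta)$. With probability $1-O(n^{-3})$, every cell has at most $2m$ samples and every clock prompt has at most $K/2$. On this event, changing the candidate coefficient from $1$ to $\theta'$ changes each $\Delta_j$ by $O(\eta m)$ and each $\Gamma_z$ by $O(\eta K)$, simultaneously for all such $\theta'$.

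So (6), (10) and $\Gamma_z\ge c_2K$ hold with their constants changed by $O(\eta)$. Fix $\eta$ small enough to preserve $(L-1)c_1>C_1$ and $C_1c_3<c_2$. This choice does not depend on $\omega$. The conclusions of Proposition IV.5 then hold for the best feature at every such $\theta'$.

*Choice of coefficient.* For each $h\in\mathcal F$, the log-likelihood of $h^{(\theta')}$ is concave in $\theta'$. At the idle prompt all features coincide. Let $\psi(\theta')$ be the mean of this feature under $T^{(\theta')}$ at that prompt. The function $\psi$ is strictly increasing.

At $\theta'=1+\eta$, an idle sample contributes to the derivative a term with mean
$$\alpha\psi(1)+(1-\alpha)\psi(\theta)-\psi(1+\eta)\le-\alpha\big(\psi(1+\eta)-\psi(1)\big)<0 .$$
Every other sample contributes at most $C$ in absolute value, and the other prompts have mass at most $2\omega$. Fix $\omega$ small. By Hoeffding's inequality, with probability $1-Ce^{-cn}$ the derivative at $1+\eta$ is negative for all $h$ at once. In the same way, it is positive at $1-\eta$. A global maximizer therefore exists, and each one has $|\theta'-1|\le\eta$.

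Induction over $n^2$ generations shows that $S_G$ has level above $M-L$ for $n\le G\le n^2$. Its raised cells answer $1$ with probability $p'+O(\eta)$, so $D(S_G)\ge c$ for $\eta$ small.

*First generation.* Round the coefficient of $S_1$ toward $1$ on the grid $1+\mathbb Z/n$. This changes its score by $O(1)$ and its error by $O(1/n)$. The rounded model $f'$ lies in a fixed class of $n^C$ uniformly bounded models and scores at least $-C$. The proof of Lemma III.2, with $\alpha=1$, $h=f_0=T$ and a small constant $\lambda$, gives $D(f')\le2\xi+C/n$. The exponential moment bound gives $\xi\le C\log n/n$ with probability at least $1-1/n$. ∎

### B. Mixing Earlier Generations

Fix weights $v_j\ge0$ with $\sum_{j\ge0}v_j=1$. Consider the generalized meta-teacher with $q_0=T$ and
$$q_g=\alpha T+(1-\alpha)\bar S_g,\qquad \bar S_g=\frac{\sum_{j<g}v_jS_{g-j}}{\sum_{j<g}v_j}\qquad(g\ge1).$$

**Theorem VI.2 (Recency Weighting Does Not Move the Threshold).** Suppose $v_0>v_j$ for all $j\ge1$, as for exponential decay. If $\alpha\ge\alpha^*$, the upper bounds of Theorem V.1(a) and (b) still hold. If $\alpha<\alpha^*$, then in the range (11) some class has $D(S_G)\ge cGd/n$ for all $1\le G\le c'n/d$, with probability at least $1-n^{-2}$. The constants in this lower bound depend on $B$, $\alpha$ and $(v_j)$.

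*Proof.* Inequalities (2) and (4) require only that $f$ be $B$-bounded. Apply them to $f=\bar S_g$. Convexity gives $\mathbb ED(\bar S_g)\le\max_{j\le g}\mathbb ED(S_j)$, so the same inductions prove the upper bounds.

For the lower bound, take $J=1$, $\omega=1/2$ and $\alpha(p,p')>\alpha$. Choose an integer $R\ge1$ with
$$1-(1-\alpha)\sum_{j<R}v_j<\alpha(p,p').$$
Suppose that the levels of $S_1,\dots,S_g$ are consecutive integers ending at $k<M$.

Every cell $j\le k+1-R$ is raised in each of the last $\min\{R,g\}$ students. The proof of Lemma IV.2 gives $\Delta_j\ge c_1m$ for these cells, $\Delta_j<0$ for $j>k$, and $|\Delta_j|\le C_1m$ for all $j$. Hence $\Lambda_{k+1}\ge\max_j\Lambda_j-RC_1m$. If $(L-R)c_1>RC_1$, level $k+1$ is the best level of its phase.

Let $v_i'$ be the weight of $S_{g-i}$ in $\bar S_g$, with $v_i'=0$ for $i\ge g$. Then $v_0'-v_i'\ge v_0-\max_{j\ge1}v_j>0$ for all $i\ge1$. At clock prompt $k-i$, where $0\le i<L$, the vector $Kq_g$ equals $1+(1-\alpha)av_i'b$ for a balanced sign vector $b$, up to an entrywise error of $s+\sum_{j\ge L}v_j/v_0$.

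For $s$ small and $L$ large, $\nu_k$ therefore exceeds every other $\nu_z$ by a constant. Formula (9) then gives (10) with $z=k$. Choose $c_3$ with $RC_1c_3<c_2$. The next student has level $k+1$ with probability at least $1-n^{-3}$.

Since $S_1$ has level below $L$, this induction continues for $G\le M/2$. Bound (7) and the contribution of the rough prompt complete the proof. ∎

## VII. Comparison to Prior Frameworks

### A. Framework Positioning

Earlier stability results control the fit to the training mixture, impose local regularity, or treat particular families. To our knowledge, Theorem V.1 is the first necessary and sufficient anchoring condition for likelihood training over arbitrary classes.

**Table I. Guarantees for Recursive Training**

| Work | Condition on students | Conclusion |
|---|---|---|
| Flouro–Chadwick [5] | Reproduce the meta-teacher | Any $\alpha>0$ suffices |
| Fu et al. [9] | Small error relative to each training mixture | Bounded accumulation for $\alpha>0$ |
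| Bertrand et al. [10] | Smooth, near a nondegenerate optimum | A large real share suffices locally |
| Marchi et al. [6] | Tempered categorical model with bounded training error | A sufficient real share |
| Barzilai–Shamir [11] | Likelihood training on accumulated data, no fresh data | Stability under regularity, counterexamples without it |
| **This work** | **Any bounded class of given size** | **Exact threshold, with matching rates on both sides** |

### B. Key Distinctions

*From Anchored Contraction.* Our lower bound is consistent with the contraction argument of [5] and the accumulation bound of [9]. In our construction, the distance from the meta-teacher to the class grows with the current error. Those arguments require this distance to stay small. Corollary V.2 shows that it need not, even when the class contains the teacher and learns it at a nearly parametric rate.

*From Earlier Counterexamples.* The closest negative results are those of Barzilai and Shamir [11]. Their loop receives no fresh real data, and their constructions use densities of varying support. Our classes have bounded likelihood ratios and logarithmic complexity, and they receive a fixed share of new teacher labels forever. Amin et al. [12] show that empirical risk minimization for classification can fail to converge to the true concept under synthetic contamination. Here the loss is strictly proper, and an initially vanishing error grows to constant order.

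*From Accumulation and Parametric Analyses.* Retaining all past data gives bounded error in linear regression and exponential families [13], [14]. Turgeman and Tirer [15] give a sharp criterion for iterative Gaussian estimation. Our recursion uses a fixed number of samples per generation and does not restrict the form of the family.

### C. Relation to Other Ideas

The clock uses the fact that repetitions reveal nonuniformity in an undersampled distribution, as in Paninski's uniformity test [16]. Turning fluctuations into directed motion is the principle of a Brownian ratchet [17]. Unanchored learners that sample from a Bayesian posterior form a Gibbs sampler [18], whose hypothesis chain is reversible. Lemma IV.4 shows that likelihood maximizers can instead cycle almost deterministically.

## VIII. Practical Convergence Criteria

### A. Size of the Anchor

| $B$ | $\to0$ | 1 | 2 | 5 | 10 | 20 |
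|---|---|---|---|---|---|---|
| $\alpha^*(B)$ | 0.500 | 0.582 | 0.657 | 0.807 | 0.900 | 0.950 |

A guarantee based only on class size and boundedness always needs a majority of teacher labels. For large $B$, it tolerates a synthetic share of about $1/B$.

### B. A Criterion for a Given Class

For the recursion of Definition II.2, the proof of Theorem III.3 compares the two KL directions only at models in $\mathcal F\cup\{T\}$. Its uniform error bound therefore holds with $\alpha^*$ replaced by
$$\alpha_{\mathcal F}=\max_{f\in\mathcal F,\ D(f)>0}\frac{\mathrm{KL}(f\|T)}{\mathrm{KL}(f\|T)+\mathrm{KL}(T\|f)} .$$
The condition $\alpha>\alpha_{\mathcal F}$ says that the teacher fits each mixture $\alpha T+(1-\alpha)f$ better than $f$ does.

## IX. Conclusion

Anchoring gives an architecture-independent guarantee exactly when $\alpha\ge\alpha^*(B)$. Below this value, likelihood training can preserve old errors while sampling noise adds new ones at a constant rate. Stability at smaller anchors must come from further structure in the class or from a different training rule.

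The lower bounds are worst-case statements about constructed classes and features. They do not show that a particular trained language model collapses.

### A. Future Directions

- Determine the exact order of the error at $\alpha=\alpha^*$. We place it between $d/n$ and $\sqrt{d/n}$.
- Find the thresholds for soft labels, other proper losses and non-unit temperatures.
- Decide whether a clock can arise in a standard deep architecture with all weights trainable.

## Appendix A: Toy Illustration (One Counter Cell)

Let the teacher emit a token with probability $p=0.001$, and let the student choose between $p$ and $p'=0.5$. Likelihood prefers $p'$ whenever the observed frequency exceeds $\pi\approx0.100$. Suppose the previous student used $p'$.

| Anchor $\alpha$ | Frequency under the meta-teacher | Choice on a large sample |
|---|---|---|
| 0.50 | 0.2505 | $p'$ |
| 0.75 | 0.1258 | $p'$ |
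| 0.90 | 0.0509 | $p$ |

The error survives every anchor below $\alpha(p,p')\approx0.801$. Here $B=\log500$, so $\alpha^*(B)\approx0.841$. In the full construction with $J=1$, the clock raises one more such cell in each generation.
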